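# Exact penalties for 2-stage robust MILP without full recourse, with matching lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study 2-stage robust mixed-integer linear programs with nonnegative costs, $T$ recourse constraints and $k$ continuous first-stage variables. Billionnet, Costa and Poirion enforce the full recourse property with artificial variables of cost $M/\varepsilon$, where $M$ bounds the optimal value and $\varepsilon$ may have exponentially many bits. We first show that, already for $k=1$, their penalty can be inexact for every $\varepsilon$. We then give a penalty which is exact for an explicit $\varepsilon$ with polynomially many bits. It covers continuous recourse with polyhedral uncertainty on all the coefficients of the recourse constraints, provided that each recourse column varies independently of the other data. It also covers mixed-integer recourse with polyhedral right-hand side uncertainty.

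Finally, we prove matching lower bounds for right-hand side uncertainty and integer data with matrix coefficients bounded by $l$. For continuous recourse, integer extreme scenarios and fixed $k$ and $T\ge2$, the smallest valid $1/\varepsilon$ has order $l^{\,k+(T-1)\min(k+1,T)}$. For $T$ large enough, our number of bits is optimal within an absolute constant factor, for both kinds of recourse.

## 1 Introduction

In a 2-stage robust program, the decision variables are fixed before the data are known and the recourse variables afterwards, so as to minimize the cost of the worst scenario [3]. Exact methods generate constraints, or columns and constraints [5, 16]. They are simplest under the *full recourse property*, which says that every decision can be completed in every scenario. When it fails, one may separate infeasible decisions directly [2, 4], or add penalized artificial variables. The second approach raises two questions. Does a finite penalty preserve the optimal solutions, and how large must it be?

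Billionnet, Costa and Poirion [5] address these questions for continuous recourse and budgeted right-hand side uncertainty. They give the artificial variables the cost $M/\varepsilon$, where $M$ bounds the optimal value. With $T$ recourse constraints and integer coefficients bounded by $l$, they prove that $1/\varepsilon>l^TT^{T/2}$ suffices when all the decision variables are integer. For mixed-integer decisions, their Propositions 5 and 6 assert exactness when
$$1/\varepsilon>l^{\,ST+n}(ST+n)^{(ST+n)/2}.\tag{1}$$
Here $n$ is the number of first-stage constraints and $S$, the number of extreme scenarios, can be exponential in $T$.

Exact penalties for deterministic MILP go back to Blair and Jeroslow [6]. They have polynomial size [8] and can be computed in polynomial time [10], but these results measure the size of an explicit formulation, which here would list all the scenarios. For robust problems, Lefebvre and Subramanyam [11, Theorem 3] compute an exact Lagrange multiplier in polynomial time when the decisions are bounded integers, the recourse is bounded and the uncertainty is binary. Two other estimates are close to our subject. Poss et al. [13] obtain first-stage solutions of polynomial size for fixed continuous recourse. Brand, Koutecký and Ordyniak [7] bound the denominators of the vertices of 2-stage linear programs independently of the number of scenarios. To our knowledge, the worst-case size of an exact penalty for the robust problem has not been determined.

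We show that the assertion of [5] for mixed-integer decisions is false, whatever the value of $\varepsilon$. We replace it by our main result, Proposition 5: a modified penalty is exact under a condition which involves neither $S$ nor $n$. In the setting of [5], with $k$ continuous decision variables, the exponent $ST+n$ of $l$ in (1) becomes
$$k+(T-1)\min(k+1,T),$$
and Proposition 6 shows that this exponent cannot be lowered. The exactness result also allows uncertain matrices with independent recourse columns, or unbounded integer recourse variables with polyhedral right-hand side uncertainty. For right-hand side uncertainty and large $T$, Proposition 7 determines the necessary number of bits within an absolute constant factor, for both kinds of recourse.

Section 2 states the problem and Section 3 gives the counterexample. Section 4 bounds what can be gained from a small violation of the constraints. Section 5 deduces the exact penalty, and Section 6 shows that its size is optimal. The constructions needed in Section 6 are in Annexes 1 and 2.

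## 2 The robust problem

The decision variables and the recourse variables range over
$$X=\{x=(x^1,x^2)\in\mathbb N^{p_1}\times\mathbb R_+^k:\ Cx\ge b\},\qquad Y=\mathbb N^{q_1}\times\mathbb R_+^{q_2},$$
where $C$ and $b$ are integer. A scenario is a triple $(A,B,d)$ with $T$ rows, and $\Omega\neq\emptyset$ is the set of scenarios. The cost vectors $\alpha$ and $\beta$ are rational and nonnegative. We consider

$$PR\ \left|\begin{array}{l}\displaystyle\inf_{x\in X}\ \alpha x+Q(x),\\[4pt] \displaystyle Q(x)=\sup_{(A,B,d)\in\Omega}\ \min\{\beta y:\ y\in Y,\ Ax+By\ge d\}.\end{array}\right.$$

We write $v(\cdot)$ for the value of a program, $+\infty$ if it is infeasible, and we put $v^*=v(PR)$. We split $A=(A_1,A_2)$, $B=(B_1,B_2)$, $C=(C_1,C_2)$ and $\beta=(\beta_1,\beta_2)$ into the parts acting on integer and on continuous variables. The unit vectors are $e_t$ and the all-ones vector is $\mathbf 1$. Standard facts on polyhedra are taken from [14].

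Let
$$m=\begin{cases}\min(k+1,T)&\text{if $A_2$ is the same in all scenarios,}\\ k+1&\text{otherwise,}\end{cases}\qquad N=k+m(T-1).$$
We treat two cases.

**Case C (continuous recourse).** Here $q_1=0$, and $\Omega$ is the product of a rational polytope for $(A,d)$ and of one rational polytope for each column of $B$. The integer $l\ge1$ bounds the absolute values of the entries of $A_2$, $B$ and $C_2$ in all scenarios. Each vertex of $\Omega$ becomes integer after multiplication by some positive integer at most $\kappa$. We put
$$K_C=\kappa^{mT}\,l^{N}\,T^{m(T-1)/2}\,(N+1)^{(k+1)/2}.$$
With integer data and $\kappa=1$, this case contains the budgeted sets of [5], in particular
$$\Big\{d:\ d_t=\bar d_t+\delta_t\Delta_t,\ \ 0\le\delta_t\le1,\ \ \sum_t\delta_t\le\bar\delta\Big\}.\tag{2}$$

**Case I (mixed-integer recourse).** Here $A$, $B$ and $\beta$ are certain and integer, and $d$ ranges over a polytope $\mathfrak D=\{d:Gd\le\bar g\}$ with $G$ and $\bar g$ integer. The integer $l\ge1$ bounds the absolute values of the entries of $A_2$, $B_2$, $\beta_2$, $C_2$ and $G$. We put
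$$K_I=(2lT)^{3(m+1)T^2}\,l^{k}\,(k+2)^{(k+2)/2}.$$

We write $K$ for $K_C$ or $K_I$ according to the case. If the polytopes are given by inequalities, Cramer's rule provides values of $l$ and $\kappa$ with polynomially many bits. An integer larger than $K$ can therefore be computed in polynomial time, without listing any vertex.

All the recourse problems below have rational constraint matrices and nonnegative costs. Their minima are thus attained whenever they are feasible [12].

## 3 A counterexample

Let $\rho=M/\varepsilon$. The penalized problem of [5] is

$$PR_\varepsilon\ \left|\ \inf_{x\in X}\ \alpha x+\sup_{(A,B,d)\in\Omega}\min\Big\{\beta y+\rho\sum_{t=1}^Tw_t:\ Ax+By+w\ge d,\ y\in Y,\ w\ge0\Big\}.\right.$$

**Proposition 1.** *There is an instance with one continuous decision variable, one continuous recourse variable and an uncertainty set (2) such that $v(PR_\varepsilon)<v^*$ for every $\rho>0$. For $\rho>1$, the only optimal decision of $PR_\varepsilon$ is infeasible for $PR$.*

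*Proof.* Take $\alpha=\beta=1$, the constraints $x\ge d_1$ and $y\ge d_2$, and the scenarios $d\ge0$ with $d_1+d_2\le1$. A robust decision satisfies $x\ge1$, and $v^*=2$.

For $\rho\ge1$, the penalized recourse cost is $\rho(d_1-x)^++d_2$. The objective of $PR_\varepsilon$ is therefore
$$x+\max\{1,\ \rho(1-x)^+\}.$$
For $\rho>1$ its only minimizer is $x=1-1/\rho$, with value $2-1/\rho$. For $\rho\le1$, the decision $x=0$ has value at most $1$. □

A scenario with a low recourse cost can thus pay a penalty without raising the worst-case cost. The proof of Proposition 5 in [5] takes the minimizers of a Lagrangian to be optimal for the penalized program, which they need not be. The result of [5] for integer decisions is not affected.

## 4 The effect of a small violation

We call a triple $(x,z,u)\in X\times\mathbb R_+\times\mathbb R_+$ *admissible* if, for every scenario, there is $y\in Y$ with
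$$Ax+By+u\mathbf 1\ge d,\qquad \beta y\le z.$$
We prove in this section that, in both cases,
$$(x,z,u)\text{ admissible and }u<1/K\quad\Longrightarrow\quad v^*<\infty\ \text{ and }\ \alpha x+z\ge(1-Ku)\,v^*.\tag{3}$$
Both proofs end with the following observation.

**Proposition 2.** *Let $\Pi$ be a polyhedron contained in the nonnegative orthant, and let $u$ denote the last coordinate. Suppose that every vertex of $\Pi$ satisfies $u=0$ or $u\ge1/K$. Then for each $\xi\in\Pi$ with last coordinate $u<1/K$, there is $\xi'\in\Pi$ with last coordinate $0$ and $(1-Ku)\xi'\le\xi$.*

*Proof.* The point $\xi$ is a convex combination of vertices plus a nonnegative vector. The vertices with a positive last coordinate have total weight at most $Ku$. The others have total weight $\theta\ge1-Ku>0$. Their weighted average $\xi'$ satisfies $\theta\xi'\le\xi$, because all the omitted terms are nonnegative. □

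### 4.1 Continuous recourse variables

The removal of square blocks in the next proof comes from [7]. We combine it with a rank argument, which gives the value of $m$.

**Proposition 3.** *In Case C, implication (3) holds with $K=K_C$.*

*Proof.* Let $(A^s,B^s,d^s)$, $s=1,\dots,S$, be the vertices of $\Omega$. We first check that they determine $Q$. Since $\beta\ge0$, the dual of the recourse problem is feasible. The recourse cost in any scenario, finite or not, is thus
$$\sup\{\lambda(d-Ax):\ \lambda\ge0,\ \lambda B\le\beta\}.$$
Given a feasible $\lambda$, replace each column of $B$ by a vertex of its polytope minimizing the product with $\lambda$. Replace $(A,d)$ by a vertex maximizing $\lambda(d-Ax)$. Then $\lambda$ stays feasible and its value does not decrease. Hence $Q(x)$ is the largest recourse cost over the $S$ vertices.

Now fix the integer part $x^1$ of an admissible triple. Let $\Pi$ be the set of $(x^2,y^1,\dots,y^S,u)\ge0$ such that
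$$C_2x^2\ge b-C_1x^1,\qquad A_2^sx^2+B^sy^s+u\mathbf 1\ge d^s-A_1^sx^1\quad(s=1,\dots,S).$$
Consider a vertex of $\Pi$ with $u>0$. Its positive coordinates solve a square nonsingular system of tight constraints, with matrix $E$. Suppose that $E$ has $r_s$ rows from scenario $s$ and $c_s$ columns from $y^s$. These columns vanish outside these rows, so $c_s\le r_s\le T$.

If $c_s=r_s$, then $E$ is block triangular. Deleting these rows and columns leaves a nonsingular system for the other unknowns. After all such deletions we obtain a matrix $E'$ in which each remaining scenario has $c_s<r_s$.

At most $m$ scenarios remain. Indeed, each of them has a nontrivial combination of its rows which vanishes on the columns of $y^s$. These combinations use disjoint sets of rows of a nonsingular matrix, so they are linearly independent. They are supported on the at most $k+1$ columns of $(x^2,u)$. If $A_2$ is certain, they also lie in the row space of $(A_2,\mathbf 1)$ restricted to these columns, whose dimension is at most $T$.

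Thus $E'$ has order at most $N+1$. It has at most $m(T-1)$ recourse columns, each of norm at most $l\sqrt T$. It has at most $k$ columns of $x^2$, each of norm at most $l\sqrt{N+1}$. The column of $u$ has norm at most $\sqrt{N+1}$. Multiplying at most $mT$ rows by positive integers at most $\kappa$ makes the system integer. By Hadamard's inequality, its determinant is then at most $K_C$ in absolute value. Cramer's rule gives $u\ge1/K_C$.

The admissible triple gives a point of $\Pi$ with $\beta y^s\le z$ for all $s$. Proposition 2 provides a point $(\hat x^2,\hat y^1,\dots,\hat y^S,0)$ of $\Pi$. With $\hat x=(x^1,\hat x^2)$, we have $Q(\hat x)\le\max_s\beta\hat y^s<\infty$. As the costs are nonnegative,
$$(1-Ku)\,v^*\le(1-Ku)\big(\alpha\hat x+\max_s\beta\hat y^s\big)\le\alpha x+z.\qquad\square$$

### 4.2 Mixed-integer recourse variables

With integer recourse variables, the extreme scenarios no longer suffice. The admissible triples with a given $x^1$ need not form a convex set either. We cover them by polytopes whose vertices have small denominators. The argument is in the spirit of quantifier elimination for linear arithmetic [15].

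**Proposition 4.** *In Case I, implication (3) holds with $K=K_I$.*

*Proof.* Fix $x^1$, and let $Z$ be the set of $\xi=(x^2,z,u)$ such that $(x,z,u)$ is admissible. Put $P\xi=(A_2x^2+u\mathbf 1,\ z)\in\mathbb R^{T+1}$ and
$$h_1=(l\sqrt T)^T,\qquad h_2=(T+1)\,h_1\,(h_1\sqrt T)^T.$$
The cone $\{(\lambda,\mu)\in\mathbb R_+^{T+1}:\lambda B_2\le\mu\beta_2\}$ is generated by finitely many integer vectors with entries at most $h_1$. By Farkas' lemma, an integer part $y^1\in\mathbb N^{q_1}$ can be completed into a recourse for $(d,\xi)$ if and only if every generator satisfies
$$\lambda d-(\lambda,\mu)P\xi\ \le\ \lambda(A_1x^1+B_1y^1)-\mu\beta_1y^1.\tag{4}$$
Let $\mathcal F$ be the finite family of linear forms in $(d,\xi)$ made of the left-hand sides of (4) and of the rows of $Gd$. Call $(d,\xi)$ *bad* if $d\in\mathfrak D$ and no $y^1$ satisfies (4). The right-hand sides of (4) and of $Gd\le\bar g$ are integers. Being bad therefore depends only on the numbers $\lceil\varphi(d,\xi)\rceil$, $\varphi\in\mathcal F$.

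*The set $Z$ is closed.* Let $\xi_i\in Z$ tend to $\xi$, and let $d\in\mathfrak D$. For $i$ large, $\lceil\varphi(d,\xi)\rceil\le\lceil\varphi(d,\xi_i)\rceil$ for all $\varphi\in\mathcal F$. A vector $y^1$ satisfying (4) at $(d,\xi_i)$ then satisfies it at $(d,\xi)$. The first-stage and sign constraints also pass to the limit.

Let $\mathcal G$ be the family of linear forms in $\xi$ made of the coordinates, the rows of $C_2x^2$, and all the forms $cP\xi$ with $c\in\mathbb Z^{T+1}$ and $\|c\|_\infty\le h_2$. Say that two points are in the same *cell* if each form of $\mathcal G$ has the same floor and the same ceiling at both.

*The set $Z$ is a union of cells.* The first-stage and sign constraints hold on a whole cell or nowhere on it. Suppose that $(d,\xi)$ is bad and that $\xi'$ is in the cell of $\xi$. With $n_\varphi=\lceil\varphi(d,\xi)\rceil$, it suffices to find $d'$ such that
$$n_\varphi-1<\varphi(d',\xi')\le n_\varphi\qquad(\varphi\in\mathcal F),\tag{5}$$
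for then $(d',\xi')$ is bad.

Write (5) as weak or strict inequalities with left-hand sides $a_id'$ and right-hand sides $r_i(\xi')$. Each $r_i(\xi')$ is an integer plus $a_i'P\xi'$, and the vectors $a_i,a_i'$ are integer with entries bounded by $h_1$. By Motzkin's transposition theorem, (5) is solvable if and only if every extreme ray $\theta$ of $\{\theta\ge0:\sum_i\theta_ia_i=0\}$ satisfies $\sum_i\theta_ir_i(\xi')\ge0$, with strict inequality when $\theta$ involves a strict constraint.

Such a ray has at most $T+1$ nonzero entries. By Cramer's rule they can be taken to be integers at most $(h_1\sqrt T)^T$. Each condition thus compares a form $cP\xi'$ of $\mathcal G$ with an integer. The conditions hold at $\xi$, where $d$ is a solution. Hence they hold at $\xi'$.

It follows that the closure $\Pi$ of the cell of any $\xi\in Z$ is a polytope contained in $Z$. A vertex of $\Pi$ solves $k+2$ independent equations, each setting a form of $\mathcal G$ equal to an integer. At most $\min(k+2,T+1)=m+1$ of these forms are of the type $cP\xi$. Their coefficients are integers bounded by
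$$Tlh_2=T(T+1)\,l^{T^2+T+1}\,T^{T^2/2+T}\le(2lT)^{3T^2}.$$
The coefficients of the other forms are bounded by $l$. By Hadamard's inequality, the determinant is at most $K_I$ in absolute value. So every vertex has $u=0$ or $u\ge1/K_I$.

Proposition 2 now gives an admissible triple $(\hat x,\hat z,0)$ with $(1-Ku)(\alpha\hat x+\hat z)\le\alpha x+z$. Since $v^*\le\alpha\hat x+\hat z$, (3) follows. □

## 5 An exact penalty

We add a decision variable $z$, the budget reserved for the recourse. Moving the cost into the constraints in this way is a standard device. We then penalize the excess over the budget at a rate higher than the price of the budget:

$$PE_\varepsilon\ \left|\begin{array}{ll}\displaystyle\inf_{x\in X,\ z\ge0}\ \alpha x+z+2F(x,z),&\\[6pt] \displaystyle F(x,z)=\sup_{(A,B,d)\in\Omega}\ \min_{y,w_0,w}& \displaystyle w_0+\frac M\varepsilon\sum_{t=1}^Tw_t\\ &Ax+By+w\ge d\\ &z-\beta y+w_0\ge0\\ &y\in Y,\ w_0\ge0,\ w\ge0.\end{array}\right.$$

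This is a 2-stage robust MILP with the same uncertainty set. It has the full recourse property.

**Proposition 5.** *Consider Case C or Case I, and let $M>0$ and $0<\varepsilon<1/K$.*

*(a) If $v^*\le M$, then $v(PE_\varepsilon)=v^*$. The optimal solutions of $PE_\varepsilon$ are exactly the pairs $(x,Q(x))$ with $x$ optimal for $PR$, and they satisfy $F(x,z)=0$.*

*(b) If $v^*>M$, in particular if $PR$ is infeasible, then $v(PE_\varepsilon)>M$.*

*Proof.* Let $x\in X$, $z\ge0$, $F=F(x,z)$ and $u=\varepsilon F/M$. In every scenario, an optimal recourse has $w_0\le F$ and $w_t\le u$ for all $t$. So $(x,z+F,u)$ is admissible. Put $\bar v=\min(v^*,M)$. We have
$$\alpha x+z+F\ge(1-Ku)\,\bar v,$$
by (3) if $Ku<1$, and because the left-hand side is nonnegative otherwise. Since $Ku\bar v\le K\varepsilon F$, we obtain
$$\alpha x+z+2F\ \ge\ \min(v^*,M)+(1-K\varepsilon)F.\tag{6}$$

Suppose that $v^*\le M$. Then (6) gives $v(PE_\varepsilon)\ge v^*$. Moreover $F(x,z)=0$ if and only if $z\ge Q(x)$, so taking $z=Q(x)$ gives the reverse inequality. By (6), an optimal pair has $F=0$. It then satisfies $v^*=\alpha x+z\ge\alpha x+Q(x)\ge v^*$, so $x$ is optimal and $z=Q(x)$. Conversely, every such pair has value $v^*$.

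Suppose that $v^*>M$. Choose $M'$ with $M<M'<\min(v^*,M/(K\varepsilon))$, and put $\varepsilon'=\varepsilon M'/M<1/K$. The pair $(M',\varepsilon')$ defines the same program, and (6) shows that its value is at least $M'$. □

For continuous recourse and the set (2), duality gives
$$F(x,z)=\max\big\{\lambda(d-Ax)-\mu z:\ d\text{ in (2)},\ \ \lambda B\le\mu\beta,\ \ 0\le\lambda_t\le M/\varepsilon,\ \ 0\le\mu\le1\big\}.$$
The dual variables are explicitly bounded. The linearization and the constraint generation algorithm of [5, Sections 3 and 4] therefore apply to $PE_\varepsilon$, and they solve $PR$ with mixed-integer decision variables.

The independence of the recourse columns in Case C cannot simply be dropped. Take $\alpha=1$, $\beta=0$ and the constraints $y\le\omega$ and $\omega x+\omega y\ge\omega$, with $\omega\in[0,1]$. Then $v^*=1$. For $0<\eta<1$, the decision $x=1-\eta$ has violation at most $\max_\omega\omega(\eta-\omega)=\eta^2/4$. Its penalized cost is at most $1-\eta+M\eta^2/(2\varepsilon)$, which is below $1$ for small $\eta$.

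## 6 The size of the penalty

Consider a family of instances with given $T$, $k$ and $l$, and with $\kappa=1$ in Case C. Let $\varepsilon^*$ be the supremum of the numbers $\varepsilon_0$ such that $v(PE_\varepsilon)=v^*$ for every instance of the family, every positive $M\ge v^*$ and every $\varepsilon<\varepsilon_0$. Proposition 5 gives $1/\varepsilon^*\le K$.

For $\Gamma\ge1$, we call *$\Gamma$-trap* an instance with zero costs and no integer decision variable which has two properties:

- it is infeasible;
- some $x\in X$ has, in every scenario, a recourse with total violation $\sum_tw_t\le1/\Gamma$.

Add to a trap one integer decision variable with cost $1$ and column $\mathbf 1$. This does not change $T$, $k$ or $l$, and the new instance has $v^*=1$. With $M=1$, setting the new variable and $z$ to $0$ gives $v(PE_\varepsilon)\le2/(\varepsilon\Gamma)$. Hence
$$1/\varepsilon^*\ge\Gamma/2.\tag{7}$$
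The obstruction does not depend on the form of $PE_\varepsilon$. Any penalty which charges at most $\rho$ per unit of total violation needs $\rho\ge\Gamma$ on this instance.

**Proposition 6.** *Let $T\ge2$, $k\ge0$ and $l\ge3$. In Case C with $\kappa=1$,*
$$\tfrac12\,(l-1)^N\ \le\ 1/\varepsilon^*\ \le\ l^N\,T^{m(T-1)/2}(N+1)^{(k+1)/2}.$$
*Here $N=k+(T-1)\min(k+1,T)$ for the family where $A_2$ is certain, and $N=(k+1)T-1$ for the family where it may be uncertain. For the first family, the lower bound already holds with $A$ and $B$ certain and a set (2) with $\bar\delta=1$.*

*Proof.* The upper bound is Proposition 5. The lower bound follows from (7) and the traps of Annex 1. □

Proposition 6 gives the exact power of $l$ for fixed dimensions. The next statement is uniform in all the parameters and includes $l=1$.

**Proposition 7.** *There is an absolute constant $T_0$ such that the following holds for all $T\ge T_0$, $k\ge0$ and $l\ge1$. For right-hand side uncertainty, with $m=\min(k+1,T)$,*
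$$\log(1/\varepsilon^*)=\begin{cases}\Theta\big(mT\log(lT)+k\log(l(k+1))\big)&\text{in Case C with }\kappa=1,\\[2pt] \Theta\big(mT^2\log(lT)+k\log(l(k+1))\big)&\text{in Case I.}\end{cases}$$
*The implied constants are absolute.*

*Proof.* For the upper bounds, take logarithms in $K_C$ and $K_I$. In $K_C$ we have $N+1\le(k+1)T$. So $(k+1)\log(N+1)$ is at most $2m\log T$ if $k<T$, and at most $2(k+1)\log(k+1)$ otherwise. The lower bounds follow from (7) and the traps of Annex 2. □

## Annex 1: traps with the exact exponent

### Uncertain matrix $A_2$

Here a simple chain suffices, of a kind familiar in block-structured programming (see [9]). Put $x_0=1$ and $x_{k+1}=0$. For $s=1,\dots,k+1$, scenario $s$ consists of the $T$ constraints
$$l\,y_1\ge x_{s-1},\qquad l\,y_t\ge y_{t-1}\ \ (2\le t\le T-1),\qquad l\,x_s\ge y_{T-1}.$$
The set $\Omega$ is the convex hull of these scenarios, which share the same matrix $B$. They force $x_s\ge l^{-sT}$, which contradicts $x_{k+1}=0$.

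Take $x_s=l^{-sT}$ for $s\le k$. Only the last constraint of the last scenario has to be violated, and by $l^{-((k+1)T-1)}$. Convex combinations of the recourses serve the rest of $\Omega$. This is an $l^N$-trap.

### Budgeted right-hand side uncertainty

Now all scenarios share the same matrices. We build $m$ vectors of multipliers for one matrix $B$, and each scenario will activate one of them. Let $a=l-1\ge2$, $m=\min(k+1,T)$ and $h=k+1-m$. Coordinates of $\mathbb R^T$ are indexed modulo $T$.

**The multipliers.** Put $g_t=ae_t-e_{t+1}$. Let $\eta_1=0$, and $\eta_s=1$ for $2\le s\le m$. For $s=1,\dots,m$, define the positive integer vector $\lambda^s$ by
$$\lambda^s_{s+i}=a^{i-1}\quad(1\le i\le T-1),\qquad\lambda^s_s=\pi_s:=a^{T-1}+\eta_s.$$
With $\nu_s=a\pi_s-1$, we have
$$\lambda^sg_s=\nu_s,\qquad\lambda^sg_{s-1}=-\eta_s,\qquad\lambda^sg_t=0\ \text{ for the other }t.\tag{8}$$

**The recourse columns.** For $1\le s\le m$ and $1\le i\le T-1$, let
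$$c^{s,i}=\eta_se_{s+1}+\sum_{j=i}^{T-1}g_{s+j}.$$
The entries of these vectors are bounded by $a+1=l$. We need three properties.

*(i) For fixed $s$, the $c^{s,i}$ form a basis of the hyperplane orthogonal to $\lambda^s$.* Orthogonality follows from (8). These vectors span the same space as $g_{s+1},\dots,g_{s+T-2}$ and $c^{s,T-1}$. The first $T-2$ of the latter are independent and vanish at coordinate $s$, where the last one equals $-1$.

*(ii) $\lambda^{s'}c^{s,i}\ge0$ for all $s'$, $s$ and $i$.* By (8), the only possible negative term is $\lambda^{s'}g_{s'-1}=-1$, with $s'\ge2$. If $s\ge2$, it is compensated by $\lambda^{s'}_{s+1}\ge1$. If $s=1$, the sum runs over $g_{i+1},\dots,g_T$. When it contains $g_{s'-1}$ it also contains $g_{s'}$, because $s'\le T$, and $\lambda^{s'}g_{s'}\ge1$.

*(iii) With $\sigma_s=\lambda^s\mathbf 1$, the vector $r^s=\pi_s\mathbf 1-\sigma_se_s$ is a combination of the $c^{s,i}$ with positive coefficients.* It is orthogonal to $\lambda^s$, so $r^s=\sum_i\gamma_ic^{s,i}$ by (i). Put $\bar\gamma_j=\gamma_1+\dots+\gamma_j$. Coordinates $s$, $s+1$ and $s+j$ give
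$$\bar\gamma_{T-1}=1+a+\dots+a^{T-2}<\pi_s,\qquad a\bar\gamma_1+\eta_s\bar\gamma_{T-1}=\pi_s,$$
$$a\bar\gamma_j=\bar\gamma_{j-1}+\pi_s\qquad(2\le j\le T-1).$$
Hence $0<\bar\gamma_1<\pi_s/(a-1)$. The recursion starts below its fixed point $\pi_s/(a-1)$, so the $\bar\gamma_j$ increase strictly. All the $\gamma_i$ are therefore positive.

**The instance.** Each $\nu_s$ is congruent to $-1$ modulo $a$. So there are integers $b_0\ge1$ and $\tau\ge0$ with
$$\nu_1\cdots\nu_m\,b_0-\tau\,a^{T-1+h}=1.\tag{9}$$
Let $L$ be a large multiple of $a^{T-1}(a^{T-1}+1)$. Put $\Delta_1=L\sigma_1/\pi_1-\tau>0$, $\Delta_s=L\sigma_s/\pi_s$ for $2\le s\le m$, and $\Delta_s=0$ for $s>m$.

The decision variables are $x_1,\dots,x_k\ge0$, and $x_{k+1}$ denotes the constant $b_0$. The constraints are
$$\left|\begin{array}{ll}\displaystyle-\sum_{s=1}^mx_sg_s-\sum_{s,i}y_{s,i}\,c^{s,i}\ \ge\ -L\mathbf 1+\sum_{s=1}^m\delta_s\Delta_se_s,&\qquad(10)\\[6pt] a\,x_i\ge x_{i+1},\quad i=m,\dots,k,&\qquad(11)\end{array}\right.$$
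with $y\ge0$, $\delta\ge0$ and $\sum_s\delta_s\le1$. If $m=k+1$, the constant term $x_mg_m$ is moved into $\bar d$.

**Infeasibility.** Let $d^s$ be the right-hand side of (10) for $\delta=e_s$. Then $d^1=-(L/\pi_1)r^1-\tau e_1$, and $d^s=-(L/\pi_s)r^s$ for $s\ge2$. Put $f_s=\lambda^s\big(d^s+\sum_{t=1}^mx_tg_t\big)$. By (8),
$$f_1=\nu_1x_1-\tau a^{T-1},\qquad f_s=\nu_sx_s-x_{s-1}\quad(2\le s\le m).$$
Multiplying (10) by $\lambda^s$ and using (ii) shows that a robust decision satisfies $f_s\le0$ for all $s$. Hence $\nu_1\cdots\nu_m\,x_m\le\tau a^{T-1}$. But (11) gives $x_m\ge b_0/a^h$, and this contradicts (9).

**A small violation.** Take $x_s=\tau a^{T-1}/(\nu_1\cdots\nu_s)$ for $s<m$, and $x_i=b_0/a^{k+1-i}$ for $i\ge m$. Then (11) holds and $f_s=0$ for $s<m$. By (9),
$$f_m=\frac1{a^h\,\nu_1\cdots\nu_{m-1}}.$$
Let $w^s=(f_s/\pi_s)e_s$. The vector $w^s-d^s-\sum_tx_tg_t$ is orthogonal to $\lambda^s$. It equals $(L/\pi_s)r^s$ plus a vector which does not depend on $L$. By (i) and (iii), it is a nonnegative combination of the $c^{s,i}$ when $L$ is large. So scenario $d^s$ has a recourse with violation $w^s$.

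The recourse for $d^1$ also serves $\delta=0$, and convex combinations serve the other scenarios. We have obtained a $\Gamma$-trap with $\Gamma=a^h\nu_1\cdots\nu_{m-1}\pi_m$.

If $m=1$, then $k=0$ and $\Gamma=a^{T-1}=a^N$. If $m\ge2$, we have $\nu_1\pi_m=(a^T-1)(a^{T-1}+1)\ge a^{2T-1}$, and $\nu_s\ge a^T$ for $s\ge2$. Hence $\Gamma\ge a^{h+mT-1}=(l-1)^N$.

## Annex 2: traps for all values of $l$

Let $\chi(n)$ be the largest absolute value of an entry of $H^{-1}$, over the nonsingular $n\times n$ integer matrices $H$ with entries bounded by $l$. A bidiagonal matrix gives $\chi(n)\ge l^{n-1}$. Alon and Vu [1] proved that the same maximum over 0-1 matrices is $n^{(1/2+o(1))n}$. Hence, for $n$ larger than an absolute constant,
$$\log\chi(n)\ge\tfrac n6\log(l\,n).\tag{12}$$

Fix $n$, write $\chi=\chi(n)$, and take $H$ with $|(H^{-1})_{i_0j_0}|=\chi$. After changing the signs of some rows of $H$, row $i_0$ of $H^{-1}$ is nonnegative. Consider the $n+1$ inequalities
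$$H\psi\le t'e_{j_0},\qquad \psi_{i_0}\ge t,\tag{13}$$
where the free vector $\psi$ is written as a difference of two nonnegative vectors. They are solvable if and only if $\chi t'\ge t$. For necessity, multiply the first system by row $i_0$ of $H^{-1}$. For sufficiency, take $\psi=t'H^{-1}e_{j_0}$.

**The instance.** Let $f,r\ge1$ be integers. We make a single copy of (13) act $fr$ times.

- The decision variables are $x_1,\dots,x_{f-1}\ge0$. We put $x_0=1$ and $x_f=0$.
- The uncertain parameters are $\delta\in\mathbb R_+^f$ with $\sum_j\delta_j\le1$, and $\zeta_1,\dots,\zeta_{r-1}\in[0,1]$.
- The recourse variables are $\psi$, the numbers $\zeta_0,\zeta_r,t,t'\ge0$, and $\sigma\in\mathbb N^r$.

The constraints are (13) and
$$\left|\begin{array}{lll}\zeta_0\ge x_{j-1}+\delta_j-1,&x_j+1-\delta_j\ge\zeta_r,&j=1,\dots,f,\\ t\ge\zeta_{i-1}+\sigma_i-1,&\zeta_i+1-\sigma_i\ge t',&i=1,\dots,r,\\ \sigma_1+\dots+\sigma_r\ge1.&&\end{array}\right.$$
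There are $n+2f+2r+2$ of them. Each right-hand side is an integer, possibly plus or minus one parameter. So $\mathfrak D$ has integer vertices, and it is described by inequalities with coefficients in $\{0,\pm1\}$ and integer right-hand sides. The instance belongs to Case I. If $r=1$, the integrality of $\sigma_1$ is not used below, and dropping it gives an instance of Case C.

**Infeasibility.** Every feasible recourse has some $\sigma_i\ge1$, and then
$$\chi\zeta_i\ge\chi t'\ge t\ge\zeta_{i-1}.\tag{14}$$
Suppose that $x$ is a robust decision and that $x_{j-1}>0$. Take $\delta=e_j$ and $\zeta_i=\min(x_{j-1},1)\,(2\chi)^{-i}$ for $0<i<r$. The recourse satisfies $\zeta_0\ge x_{j-1}$, so (14) fails for every $i<r$. It thus holds for $i=r$, and $x_j\ge\zeta_r>0$. Starting from $x_0=1$, we obtain $x_f>0$, a contradiction.

**A small violation.** Take $x_j=\chi^{-rj}$ for all $j\le f$. The constant $x_f$ occurs in only one constraint. Changing it from $0$ to $\chi^{-rf}$ therefore amounts to allowing a total violation of $\chi^{-rf}$.

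Given a scenario, put
$$\zeta_0=\max\big\{0,\ \max_j(x_{j-1}+\delta_j-1)\big\}\in[0,1],\qquad\zeta_r=\chi^{-r}\zeta_0.$$
We check that $x_j+1-\delta_j\ge\zeta_r$ for all $j$. This is clear if $\zeta_0=0$. Otherwise the maximum is attained at some $j'$, and $\zeta_0\le\min(x_{j'-1},\delta_{j'})$. Then $x_{j'}\ge\zeta_r$, and $1-\delta_j\ge\delta_{j'}\ge\zeta_r$ for $j\ne j'$.

Since $\chi^r\zeta_r=\zeta_0$, some $i$ satisfies $\chi\zeta_i\ge\zeta_{i-1}$. Take $\sigma=e_i$, $t=\zeta_{i-1}$ and $t'=\zeta_i$. Then (13) is solvable, and the remaining constraints hold because all the $\zeta$'s lie in $[0,1]$. The instance is a $\chi(n)^{rf}$-trap.

**Choice of the parameters.** Let $T$ be large. Take $n=\lfloor T/4\rfloor$ and $f=\min(k+1,\lfloor T/8\rfloor)$. Take $r=1$ in Case C and $r=\lfloor T/8\rfloor$ in Case I. We use at most $T$ constraints and $k$ decision variables, and we complete them with trivial ones. Since $f\ge m/16$, inequality (12) shows that $\log\Gamma$ is at least a constant times $mT\log(lT)$ in Case C, and $mT^2\log(lT)$ in Case I.

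It remains to account for the term $k\log(l(k+1))$. If $k\le T$, it is dominated by the previous bound. If $k>T$, take $n=\lfloor(k-1)/2\rfloor$ and use (13), with $t=1$, as first-stage constraints on $2n+1\le k$ variables. Add the single recourse constraint $-t'\ge0$. This is a $\chi(n)$-trap, and by (12), $\log\chi(n)$ is at least a constant times $k\log(l(k+1))$. The better of the two traps gives the lower bounds of Proposition 7.
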